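# Rate-optimal selection and the oracle property for weighted GEEs with informative clusters of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Wang and Jiang proved an oracle property for penalized weighted generalized estimating equations (GEEs) under informative cluster size. They require $n$ clusters of bounded size, $s=o(n^{1/3})$ active covariates among $p$, and signals of larger order than $(\sqrt s+\log p)/\sqrt n$. We allow any distribution of cluster sizes. Let $K$ count the conditionally independent measurements in a cluster, and let $N$ be $n$ times the harmonic mean of $K$. Assume a sufficiently smooth link, a well-conditioned design, sub-Gaussian covariates and errors, $p\ge n$, polynomially bounded $s$ and coefficients, and $s\log p=O(Nn^{-\delta})$ for some $\delta>0$. An explicit estimator then recovers the support when the smallest signal $d$ satisfies $\sqrt n\,d\to\infty$ and $d\ge C\,r(\log p/n)$. Here $r$ is an explicit functional of the law of $K$, and $r(\log p/n)\le\sqrt{\log p/N}$. For every law of $K$, both signal conditions are necessary in the minimax sense, up to the constant $C$. After refitting, the estimator is root-$n$ normal, with covariance no larger than that of Ma, Wang and Jiang. In a linear model with large $K$, the sparsity may exceed the number of clusters, and the required signal need not grow with $p$.

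## 1 Introduction

In longitudinal and clustered studies, the number of measurements on a subject often carries information about the outcome. This is called informative cluster size (ICS), and it biases the GEE estimator of Liang and Zeger (1986). The usual remedies are to resample one measurement per cluster (Hoffman et al., 2001) or to weight by inverse cluster size (Williamson et al., 2003). Ma et al. (2025a), hereafter MWJ, combined such weights with a penalty and proved an oracle property in high dimensions.

In their theory a cluster counts as one observation. This article asks how much large clusters can help when their size is informative. The answer depends on the whole distribution of cluster sizes, because large clusters cannot reveal what happens in small ones.

Several earlier results are close to ours. Wang et al. (2012) treat penalized GEEs without ICS. Under ICS, Ma et al. (2025b) obtain selection by resampling when the signals dominate $\sqrt{(s+\log p)/n}$. Loh and Wainwright (2017) and Ndaoud (2020) study support recovery without incoherence for independent observations. Gauss and Nagler (2024) give a general theory of penalized estimating equations. For noninformative sizes, the harmonic mean appears in the nonparametric rates of Cai and Yuan (2011) and Li (2026). Jackknife and sample-splitting corrections that give normality beyond dimension $\sqrt n$ were developed by Koltchinskii and Li (2023), Lin et al. (2024) and Chang and Kuchibhotla (2026). To our knowledge, the selection threshold under ICS has not been determined.

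Our contributions, under the conditions of Section 3, are as follows. First, we show that the MWJ estimator can lose root-$n$ consistency once $s\gg\sqrt n$, even in a linear model, so it has to be modified. Second, we prove selection consistency for a modified estimator with no bound or moment condition on the cluster sizes (Theorem 1). Third, we prove asymptotic normality for $s=O(Nn^{-\delta})$, where $\delta>1/(m+1)$ and the link has $m+1$ bounded derivatives (Theorem 2). Last, we prove lower bounds for every cluster-size distribution (Theorem 3). In the sub-Gaussian case, and in our range of sparsity, they match our signal condition and estimation rate up to constants.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_{L_k}$ for the $L_k$ norm of a random variable. The positive constants $c,C$ depend only on the fixed constants in the conditions and the algorithm. The distribution of a cluster may change with $n$. We put $\Lambda=\log(p\vee n)$.

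## 2 Methodology

### 2.1 Problem Formulation

We observe $n$ independent and identically distributed clusters. Cluster $i$ contains the measurements $(X_{ij},Y_{ij})\in\mathbb R^p\times\mathbb R$, $j=1,\dots,M_i$. Let $q_{ij}\ge0$ be known functions of $M_i$ with $\sum_jq_{ij}=1$; the standard choice is $q_{ij}=1/M_i$. Put $\epsilon_{ij}=Y_{ij}-\mu(X_{ij}^T\beta^*)$. The marginal model is
$$E\sum_{j}q_{ij}f(X_{ij})\epsilon_{ij}=0\quad\text{for every bounded measurable }f.\tag{1}$$
Thus a measurement drawn with probabilities $q_{ij}$ from a random cluster has conditional mean $\mu(X^T\beta^*)$. This need not hold given $M_i$. Let $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$ and $d=\min_{j\in S}|\beta_j^*|$.

Let $\phi$ be a working variance and $\psi=\mu'/\phi$. The estimating function of MWJ is
$$\eta_i(\beta)=\sum_jq_{ij}X_{ij}\psi(X_{ij}^T\beta)\{Y_{ij}-\mu(X_{ij}^T\beta)\}$$
plus off-diagonal terms multiplied by independent random signs. Their $q_{ij}$ are the normalized diagonal entries of the inverse working correlation matrix. Define
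$$H=E\sum_jq_{ij}X_{ij,S}X_{ij,S}^T(\psi\mu')(X_{ij}^T\beta^*),\qquad \Sigma=H^{-1}\operatorname{Var}\{\eta_{i,S}(\beta^*)\}H^{-1}.$$
The signed terms have mean zero given the data. They leave the expected Jacobian unchanged and add a positive semidefinite matrix to the variance. Hence $\Sigma$ is no larger than the covariance in Theorem 2 of MWJ, and equals it under working independence.

Although these equations are unbiased, ICS biases their root when $s$ is large.

**Proposition 1.** *Let $\mu$ be the identity, $\phi=1$ and $q_{ij}=1/M_i$. Let $M_i$ be uniform on $\{1,2\}$, the $X_{ij}$ uniform on $\{-1,1\}^p$, and $Z_i$ standard normal, all independent. Suppose that $1\in S$ and*
$$Y_{ij}=X_{ij}^T\beta^*+(3-2M_i)X_{ij,1}+Z_i .$$
*Then (1) holds. If $\sqrt n\ll s\ll n$, the root $\check\beta$ of $\sum_i\eta_{i,S}(\beta)=0$ supported on $S$ satisfies*
$$\check\beta_1-\beta_1^*=-\{1+o_p(1)\}\,s/(4n).$$

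This is a form of the quadratic barrier discussed by Lin et al. (2024), caused here by ICS alone.

### 2.2 Weighted Generalized Estimating Equations

Each cluster comes with a known integer $K_i\in[1,M_i]$. It is the number of measurements that can be treated as independent given the cluster's latent effects, in the sense of Condition (A1) below. The choice $K_i=1$ is always allowed. Write $K$ for a generic $K_i$, and put
$$N=n/E(1/K).$$

For $t>0$, give cluster $i$ the weight $w_i=\min(1,K_i/t)$, and define
$$h_t=E\frac{K}{(K\vee t)^2}\le\frac nN,\qquad B_t=E(1-K/t)_+ .$$
Raising $t$ lowers the within-cluster variance factor $h_t$, at the price of a bias of order at most $B_t$. For $t\le1$ all $w_i$ equal one. Similar capped weights are used in user-level privacy (Cummings et al., 2023).

The best trade-off is described by
$$r(x)=\max\{Ef(K):\ 0\le f\le1,\ E\{Kf(K)^2\}\le x\}.$$
Here $f(k)$ can be read as a shift of a coefficient in the clusters with $K=k$. The shift moves the marginal coefficient by $Ef(K)$ and costs information of order $E\{Kf(K)^2\}$ per cluster. Thus $r$ is a modulus of continuity in the sense of Donoho (1994).

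**Proposition 2.** *If $x\ge EK$, then $r(x)=1$. If $0<x<EK\le\infty$, there is $t(x)>0$ with $t(x)^2h_{t(x)}=x$, and*
$$r(x)=\min_{t>0}\{\sqrt{xh_t}+B_t\}=\sqrt{xh_{t(x)}}+B_{t(x)},\qquad \sqrt{xh_{t(x)}}=x/t(x).\tag{2}$$
*In all cases $r(x)\le\sqrt{xn/N}$. Equality holds if $K\ge k_0$ almost surely and $x\le k_0^2\,n/N$.*

### 2.3 Penalized Weighted Generalized Estimating Equations

The penalty enters through a coordinatewise thresholding rule $T_\lambda$, as in She (2009). For a fixed $a_0\ge1$, we require that $T_\lambda(x)$ lies between $0$ and $x$, vanishes for $|x|\le\lambda$, and equals $x$ for $|x|>a_0\lambda$. The hard, SCAD and MCP rules qualify, and $T_0$ is the identity.

For a batch $\mathcal I$ of clusters and a pilot estimate $\tilde\beta$, let
$$Q_{\mathcal I}(\beta)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w_i\sum_jq_{ij}X_{ij}\psi(X_{ij}^T\tilde\beta)\{Y_{ij}-\mu(X_{ij}^T\beta)\},\qquad H_{\mathcal I}=-\nabla Q_{\mathcal I}(\tilde\beta).$$
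Let $Q^0_{\mathcal I}$ be the same function with $\psi$ replaced by $1$. Let $\Theta=\{\beta:\|\beta\|\le R\}$, let $\Pi_\Theta$ be the projection onto $\Theta$, and let $\operatorname{soft}_\tau$ denote soft thresholding. Fix an integer $m\ge1$ and put $L=\lceil\log^2n\rceil$.

**Algorithm 1.** The inputs are $t$, $\lambda$, $R$, a fraction $\pi$, a step size $\alpha$, a constant $\theta_1<1$, and the noise level $\nu$ in (5). Every batch below consists of clusters not used elsewhere in the algorithm.

1. *Pilot.* Start from $\beta^0=0$. For $k=0,\dots,L-1$, take a batch $\mathcal I_k$ and set
$$\beta^{k+1}=\Pi_\Theta\operatorname{soft}_{\tau_k}\{\beta^k+\alpha Q^0_{\mathcal I_k}(\beta^k)\},\qquad\tau_k=(1+R\theta_1^k)\,\nu\log^6n.$$
Put $\tilde\beta=\beta^L$. Every estimate of level $0$ equals $\tilde\beta$.

2. *An estimate of level $\ell\ge1$.* Compute $m$ estimates $b_1,\dots,b_m$ of level $\ell-1$. Let $\bar b_J$ be their mean over $j\in J$, and $\bar b$ their overall mean. Take a batch $\mathcal I$, called the anchor, and form
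$$y=\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}c_JQ_{\mathcal I}(\bar b_J),\qquad c_J=\frac{(-1)^{m-|J|}|J|^m}{m!}.\tag{3}$$
Start from $\beta^0=\bar b$. For $k=0,\dots,L-1$, take a batch $\mathcal I_k$ and set
$$\beta^{k+1}=T_\lambda\big[\beta^k+\alpha\{y-H_{\mathcal I_k}(\beta^k-\bar b)\}\big].\tag{4}$$
Return $\beta^L$.

3. Output one estimate $\hat\beta$ of level $m$.

The batches are assigned in advance. The anchor at level $m$ has $\lceil(1-\pi)n\rceil$ clusters. Every other anchor has at least $c\pi n$ clusters, and every remaining batch at least $c\pi n/L$. This is possible because $m$ is fixed.

Formula (3) is a generalized jackknife (Schucany et al., 1971). As in Koltchinskii and Li (2023), its purpose is to replace powers of one estimation error by products of independent errors. The use of a large anchor and small correction batches follows Johnson and Zhang (2013).

## 3 Asymptotic Results

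We use the following conditions, in which $c_1\ge1$ is a constant.

**(A1)** There are latent variables $U_i$ such that the pairs ($U_i$, cluster $i$) are i.i.d., and $(M_i,K_i)$ is a function of $U_i$. Given $U_i$, there is a distribution on the $K_i$-element subsets of $\{1,\dots,M_i\}$ that includes $j$ with probability $K_iq_{ij}$. Each subset in its support indexes measurements that are independent given $U_i$.

**(A2)** There are $\gamma\in[1,2]$ and $\kappa_i=\kappa(U_i)\ge1$ such that, for all $j$, all $k\ge1$ and all unit vectors $a$,
$$E(|a^TX_{ij}|^k\mid U_i)\vee E(|\epsilon_{ij}|^k\mid U_i)\le(\kappa_ik^{\gamma/2})^k .$$
Also $E(\kappa_i^{m+8}\mid K_i)\le c_1$, and $P(\max_i\kappa_i^2\le\bar\kappa)\to1$ for a deterministic $\bar\kappa\in[1,\log^{c_1}n]$.

**(A3)** The link $\mu$ is nondecreasing, and its derivatives of orders $1,\dots,m+1$ are bounded by $c_1$. The function $\psi$ is $c_1$-Lipschitz with values in $[1/c_1,c_1]$. Further, $\beta^*\in\Theta$, $s+R\le n^{c_1}$, and
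$$\inf_{\beta\in\Theta}\lambda_{\min}\Big\{E\sum_jq_{ij}X_{ij}X_{ij}^T\mu'(X_{ij}^T\beta)\Big\}\ge1/c_1 .$$

**(A4)** For a constant $\delta\in(1/(m+1),1]$, we have $s\nu^2+B_t^2=O(n^{-\delta})$, where
$$\nu=\sqrt{\frac{\Lambda h_t}{n}}+\frac{\bar\kappa\Lambda^\gamma}{nt}.\tag{5}$$

**(A5)** For a sufficiently large constant $C_0$, we have $\lambda\ge C_0(\nu+B_t)$, $\sqrt n\lambda\to\infty$ and $d\ge C_0\lambda$.

Throughout, $\alpha$ is a sufficiently small constant and $\theta_1$ is a constant sufficiently close to one. Both are specified after (6).

**Discussion of the conditions.** With $K_i=1$ and $U_i=M_i$, Condition (A1) permits arbitrary dependence within clusters. For $q_{ij}=1/M_i$ it holds with $K_i=M_i$ in random-effects models. More generally, suppose that any family of measurements spaced at least $\lfloor M_i/K_i\rfloor$ apart is conditionally independent. Then (A1) holds through the systematic sample $\lceil(\xi+k)M_i/K_i\rceil$, $0\le k<K_i$, with $\xi$ uniform on $(0,1)$.

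In (A2), $\gamma=1$ gives sub-Gaussian tails and $\gamma=2$ subexponential tails. Gaussian random intercepts are covered with $\bar\kappa\asymp\log n$.

The eigenvalue bound in (A3) follows from a constant lower bound for $E\sum_jq_{ij}X_{ij}X_{ij}^T$ in two cases. One is the identity link. The other is $\mu'>0$ with $R$ bounded, as one sees by restricting to $|X_{ij}^T\beta|\le C$. The log link is covered when $X_{ij}^T\beta^*$ lies in a known bounded interval, because changing $\mu$ outside that interval does not affect (1).

Conditions (A2) and (A3) concern all directions in $\mathbb R^p$. MWJ instead use coordinatewise tail bounds and conditions on sample derivatives, so neither set of regularity conditions contains the other.

**Theorem 1 (Consistency).** *Assume (A1)–(A5) and take $\pi=1/2$. Then $P\{\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)\}\to1$, and*
$$\|\hat\beta-\beta^*\|=O_p\big(n^{-1/2}+\sqrt{sh_t/n}+B_t\big).$$

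**Corollary 1.** *Assume (A1)–(A3) with $\gamma=1$, $\bar\kappa=O(1)$ and $p\ge n$. Put $r_n=r(\log p/n)$. Suppose that $sr_n^2=O(n^{-\delta})$ for some $\delta\in(1/(m+1),1]$, which holds if $s\log p=O(Nn^{-\delta})$. There is a constant $C$ such that, if*
$$\sqrt n\,d\to\infty\qquad\text{and}\qquad d\ge Cr_n,$$
*then Theorem 1 applies with $t=t(\log p/n)$ and some $\lambda$, for example $\lambda=d/C_0$.*

For estimation we refit on a selected set $\hat S$, such as $\operatorname{supp}(\hat\beta)$. Let $\hat\beta^{\rm re}$ be the output of Algorithm 1 on the columns in $\hat S$, with $\lambda=0$, $\pi=1/\log n$, and $p$ replaced by $|\hat S|$ in $\Lambda$. Its other coordinates are zero. The refit may use the same $n$ clusters.

**Theorem 2 (Oracle rate and asymptotic normality).** *Assume (A1)–(A3) and $P(\hat S=S)\to1$. Let $\delta\in(1/(m+1),1]$.*

*(i) If $r(s/n)^2=O(n^{-\delta})$ and the refit uses $t=t(|\hat S|/n)$, then*
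$$\|\hat\beta^{\rm re}-\beta^*\|=O_p\{n^{-1/2}+r(s/n)\}.$$

*(ii) If $s=O(Nn^{-\delta})$ and the refit uses $t=N/(n^{3/2}\log n)$, then $\|\hat\beta^{\rm re}-\beta^*\|=O_p(n^{-1/2}+\sqrt{s/N})$. Moreover,*
$$\sqrt n\,A_n(\hat\beta^{\rm re}_S-\beta_S^*)\xrightarrow{D}\mathrm{Normal}(0,A)$$
*for deterministic matrices $A_n$ with a fixed number of rows, $\|A_n\|=O(1)$ and $A_n\Sigma A_n^T\to A$.*

For the lower bounds, fix any joint law of $(M,K)$ and any link with Lipschitz constant $c_\mu$. Let $\mathcal P(d)$ consist of the cluster distributions with this law of $(M,K)$ and the following properties:

- $X_{ij}$ is standard normal in $\mathbb R^p$ given $U_i$;
- (1), (A1) and (A2) hold with $q_{ij}=1/M_i$, $\gamma=1$ and $\kappa_i=1+c_\mu$;
- $\beta^*$ has $s$ nonzero entries, each of magnitude at least $d$, and $\|\beta^*\|\le d\sqrt s+1$.

**Theorem 3 (Lower bounds).** *Let $n\ge64$, $p\ge n\vee2s$ and $d>0$. There is $c>0$, depending only on $c_\mu$, such that the following hold for every selector $\hat S$ and every estimator $\hat b$.*

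*(i) If $d\le c\,r(\log p/n)$, then $\sup_{\mathcal P(d)}P(\hat S\ne S)\ge1/2$.*

*(ii) If $d\le1/3$, then $\sup_{\mathcal P(d)}P(\hat S\ne S)\ge\frac14e^{-8nd^2}$.*

*(iii) $\sup_{\mathcal P(d)}P\big[\|\hat b-\beta^*\|\ge c\{n^{-1/2}+r(s/n)\}\big]\ge c$, even if $S$ is known.*

**Remark 1.** Take $\psi=1$ and $R=d\sqrt s+1$, with $s+R$ polynomially bounded. Then (A3) holds on $\mathcal P(d)$ for the identity link. When $sd^2=O(1)$, it also holds for any link with $\mu'>0$ and $m+1$ bounded derivatives. The upper bounds apply to every sequence of distributions in the class, so they hold uniformly. Within their sparsity ranges, Corollary 1 and Theorem 2(i) are therefore minimax optimal up to constants.

**Remark 2.** To compare growth conditions with MWJ, take $K=1$, $t=1$, $\gamma=2$, $\bar\kappa=O(1)$ and $p\ge n$. Their assumptions $s=o(n^{1/3})$ and $s\log^3p=o(n)$ give $\nu\asymp\sqrt{\log p/n}$ and $s\log p=o(n^{5/9})$. Hence (A4) holds with $m=2$. Theorem 1 then lowers their signal requirement from $d\gg(\sqrt s+\log p)/\sqrt n$ to $d\ge C\sqrt{\log p/n}$. It also concerns a specified estimator, whereas their theorems assert the existence of a suitable root.

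## 4 Examples

In these examples the link is the identity, $p\ge n$, and (A1)–(A3) hold with $\gamma=1$ and bounded $\kappa_i$. Any $\delta\in(0,1]$ is then available by taking $m$ large.

**Example 1 (Large clusters).** Suppose $k\le K\le Ck$. Then $N\asymp nk$ and $r(x)\asymp\min(1,\sqrt{x/k})$. If $k\ge\log p$ and $s\log p=O(kn^{1-\delta})$, the condition $\sqrt n\,d\to\infty$ suffices for selection, and by Theorem 3 it cannot be weakened. No factor depending on $p$ remains, because the between-cluster part of the score has Euclidean norm $O_p(n^{-1/2})$ in every dimension. For instance, with $k=n$ and $\log p\asymp\sqrt n$, selection and root-$n$ normality hold for $s=O(n^{3/2-\delta})$.

**Example 2 (Singletons among large clusters).** Let $K=1$ with probability $\varepsilon\le1/2$, and $K=k$ otherwise. Maximizing separately over $f(1)$ and $f(k)$ gives
$$r(x)\asymp\min(\varepsilon,\sqrt{\varepsilon x})+\min(1,\sqrt{x/k}).$$
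If $\varepsilon=1/2$ and $\log p\le n$, selection requires $d\ge c\sqrt{\log p/n}$, however large $k$ is. If $1/k\ll\varepsilon\ll x\le1$, then $r(x)\ll\sqrt{xn/N}$. In that case the harmonic mean overstates the difficulty, and the optimal weights accept some bias.

## 5 Discussions

Under ICS, selection is limited by two separate quantities. Variation between clusters contributes $n^{-1/2}$, independently of $p$. Variation within clusters, together with the possible dependence of effects on cluster size, contributes $r(\log p/n)$.

The results have three limitations. The thresholds are determined only up to constants. The sparsity conditions lose a factor $n^\delta$: in Example 1, consistent estimation requires $s=o(N)$ by Theorem 3(iii), while Theorem 2 reaches $s=O(Nn^{-\delta})$. Finally, the tuning uses the law of $K$ and the constants in the conditions. Algorithm 1 is designed for asymptotic analysis, and we make no claim about its finite-sample performance.

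## Appendix

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Model (1) holds because $E(3-2M_i)=0$. Restrict all vectors to $S$, and let $e_1$ be the first basis vector. Put
$$W_i=M_i^{-1}\sum_jX_{ij}X_{ij}^T,\qquad F=n^{-1}\sum_iW_i-\mathrm{Id},\qquad\xi_i=(W_i-\mathrm{Id})e_1 .$$
Write $\eta_i=\eta_i(\beta^*)=(3-2M_i)W_ie_1+Z_iM_i^{-1}\sum_jX_{ij}$, and let $\bar\eta$ be the average of the $\eta_i$. Then
$$\check\beta-\beta^*=\bar\eta-F\bar\eta+F(\mathrm{Id}+F)^{-1}F\bar\eta .$$
The usual bound for sub-Gaussian sample covariance matrices (Vershynin, 2018, Theorem 4.6.1), applied to each cluster size separately, gives $\|F\|=O_p(\sqrt{s/n})$. Also $\|\bar\eta\|=O_p(\sqrt{s/n})$ and $e_1^T\bar\eta=O_p(n^{-1/2})$. So the first coordinates of the first and third terms are $o_p(s/n)$.

Next, $e_1^TF\bar\eta=n^{-2}\sum_{i,k}\xi_i^T\eta_k$. Since $E(\xi_i\mid M_i)=0$ and $E(\|\xi_i\|^2\mid M_i)=(s-1)/M_i$,
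$$E\xi_i^T\eta_i=(s-1)E\{(3-2M_i)/M_i\}=(s-1)/4 .$$
As $E(\xi_i^T\eta_i)^2\le Cs^2$, the terms with $i=k$ contribute $(s-1)/(4n)+O_p(sn^{-3/2})$. The other terms form a degenerate sum with second moment at most $2n^{-2}E(\xi_1^T\eta_2)^2\le Cs/n^2$. ∎

*Proof of Proposition 2.* If $x\ge EK$, take $f=1$. For any feasible $f$, any $t$ and $w=\min(1,K/t)$, the Cauchy–Schwarz inequality gives
$$Ef\le E(wf)+E(1-w)\le\sqrt{xh_t}+B_t.$$
The choice $t=1$ gives $r(x)\le\sqrt{xn/N}$.

The function $t^2h_t=E\min(K,t^2/K)$ is continuous, with limits $0$ and $EK$ as $t\to0$ and $t\to\infty$. So $t(x)$ exists. For $t=t(x)$, the function $f=\min(1,t/K)$ is feasible, and
$$Ef=E\min(K/t,t/K)+B_t=th_t+B_t,\qquad th_t=x/t=\sqrt{xh_t}.$$
This proves (2). In the last case of the proposition, $f=\sqrt{xN/n}/K$ is feasible and has mean $\sqrt{xn/N}$. ∎

### A.2 The noise in one batch

In Sections A.2–A.5 we assume (A1)–(A4), $\pi\in\{1/2,1/\log n\}$, and that $n$ is large. There are $O(\log^2n)$ batches, each of size at least $cn/\log^3n$.

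For fixed $\tilde\beta$, let $\bar Q$ be the expectation of $Q_{\mathcal I}$, or of $Q^0_{\mathcal I}$. By (1), $\bar Q(\beta^*)$ would vanish if $w_i$ were replaced by one. By (A2), this replacement changes $\bar Q(\beta^*)$ and $\nabla\bar Q(\beta)$ in norm by at most $CE\{(1-w_i)\kappa_i^2\}\le CB_t=o(1)$. Hence (A3) gives
$$\|\bar Q(\beta^*)\|\le CB_t,\qquad c\,\mathrm{Id}\preceq-\nabla\bar Q(\beta)\preceq C\,\mathrm{Id}\quad(\beta\in\Theta).\tag{6}$$
Take $\alpha<1/C$. Then $\|\mathrm{Id}+\alpha\nabla\bar Q(\beta)\|\le\theta:=1-\alpha c$ on $\Theta$. Take $\theta_1\in(\theta,1)$.

Put $\bar\nu=\min(\nu\log^2n,\ \nu+n^{-1/2})$. For a random vector $V$ define the norm
$$\|V\|_*=\sup_{\|a\|=1}\max\left\{\frac{\|a^TV\|_{L_2}}{\sqrt{h_t/n}},\ \frac{\|a^TV\|_{L_\Lambda}}{\bar\nu}\right\}.$$
If a matrix $G$ is independent of $V$ and $\|G\|\le x$, then $\|GV\|_*\le x\|V\|_*$. Summing over coordinates and using Markov's inequality gives
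$$E\|V_S\|^2\le\frac{sh_t}{n}\|V\|_*^2,\qquad P(|V|_\infty>e^3\bar\nu\|V\|_*)\le pe^{-3\Lambda}\le n^{-2}.\tag{7}$$

We use the following consequence of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If the $\xi_j$ are independent and centered, and $\|\xi_j\|_{L_k}\le x_jk^\gamma$ for all $k\ge1$ with $\gamma\in[1,2]$, then
$$\Big\|\sum_j\xi_j\Big\|_{L_k}\le C\Big\{\Big(k\sum_jx_j^2\Big)^{1/2}+k^\gamma\max_jx_j\Big\}\qquad(k\ge2).\tag{8}$$

**Lemma 1.** *There are events $\mathcal A_{\mathcal I}$, determined by $(U_i)_{i\in\mathcal I}$, whose intersection over all batches has probability tending to one, and which have the following property. Let $f$ be a fixed function with $|f(X_{ij},Y_{ij})|\le C(\sigma_0|\epsilon_{ij}|+|X_{ij}^Tv|)$. Put $\sigma=\sigma_0+\|v\|$ and*
$$W=|\mathcal I|^{-1}\sum_{i\in\mathcal I}w_i\sum_jq_{ij}X_{ij}f(X_{ij},Y_{ij}).$$
*Then $W-EW=V+D$ on $\mathcal A_{\mathcal I}$, where*
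$$\|V\|_*\le C\sigma n/|\mathcal I|,\qquad E\|D\|^2\le C\sigma^2/|\mathcal I|.$$

*Proof.* Let $g=\log^4n$ and $\Gamma=\sum_{i\in\mathcal I}\kappa_i^4K_i/(K_i\vee t)^2$. Since $K/(K\vee t)^2\le1/t$, we have $E\Gamma\le Cnh_t$ and $\operatorname{Var}\Gamma\le Cnh_t/t$. Let $\mathcal A_{\mathcal I}$ be the event
$$\max_{i\in\mathcal I}\kappa_i^2\le\bar\kappa,\qquad\Gamma\le C\min(gnh_t,\ nh_t+g/t).$$
Note that $\sqrt{gnh_t/t}\le nh_t+g/t$. By the Markov and Chebyshev inequalities, the bound on $\Gamma$ therefore fails with probability $O(1/g)$. A union bound and (A2) prove the first assertion.

Write $U=(U_i)_{i\in\mathcal I}$, and set
$$D=E(W\mid U)-EW,\qquad V=1_{\mathcal A_{\mathcal I}}\{W-E(W\mid U)\}.$$
For a unit vector $a$, the conditional $L_k$ norm of $a^TX_{ij}f(X_{ij},Y_{ij})$ is at most $C\sigma\kappa_i^2k^\gamma$, by (A2) and Cauchy–Schwarz. Taking $k=1$ and the supremum over $a$ gives the dimension-free bound
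$$\|E\{X_{ij}f(X_{ij},Y_{ij})\mid U_i\}\|\le C\sigma\kappa_i^2 .$$
As $D$ is an average of i.i.d. centered vectors, its bound follows.

Let $\xi_{ij}$ be $a^TX_{ij}f(X_{ij},Y_{ij})$ minus its mean given $U_i$. Given $U$, draw subsets $\mathcal K_i$ as in (A1), independently of the data. Then $a^T\{W-E(W\mid U)\}$ is the expectation, over these draws, of
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sum_{j\in\mathcal K_i}\frac{\xi_{ij}}{K_i\vee t}.$$
For fixed subsets the summands are conditionally independent. This is the averaging device of Hoeffding (1963). By Jensen's inequality, the conditional $L_2$ norm is at most $C\sigma\sqrt\Gamma/|\mathcal I|$. Hence $\|a^TV\|_{L_2}\le C\sigma(n/|\mathcal I|)\sqrt{h_t/n}$.

By Jensen's inequality and (8), the conditional $L_\Lambda$ norm on $\mathcal A_{\mathcal I}$ is at most
$$C\sigma\frac n{|\mathcal I|}\Big(\frac{\sqrt{\Lambda\Gamma}}n+\frac{\bar\kappa\Lambda^\gamma}{nt}\Big).$$
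The first bound on $\Gamma$ makes the bracket at most $C\nu\log^2n$. The second makes it at most $C(\nu+n^{-1/2})$, because $\sqrt{\Lambda g/t}/n\le\Lambda/(nt)+g/n$. ∎

### A.3 The pilot

**Lemma 2.** *With probability tending to one, $\|\tilde\beta-\beta^*\|\le Cn^{-\delta/2}\log^6n$.*

*Proof.* Soft thresholding is nonexpansive. If $|z|_\infty\le\tau$, then $\operatorname{soft}_\tau(\beta^*+z)$ vanishes outside $S$. Therefore
$$\|\operatorname{soft}_\tau(\beta^*+z+v)-\beta^*\|\le\|v\|+2\tau\sqrt s.\tag{9}$$
Let $x_k=\|\beta^k-\beta^*\|$ and $\sigma_k=1+R\theta_1^k$. Condition on the earlier batches, and suppose $x_k\le\sigma_k$. Apply Lemma 1 with $f(X,Y)=Y-\mu(X^T\beta^k)$, so that $\sigma\le2\sigma_k$. By (7) and Markov's inequality, outside an event of conditional probability $O(\log^{-3}n)$,
$$|\alpha V|_\infty\le C\sigma_k\nu\log^5n\le\tau_k,\qquad\|D\|\le\sigma_kn^{-1/2}\log^3n .$$
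By (6) and the convexity of $\Theta$, $\|\beta^k+\alpha\bar Q(\beta^k)-\beta^*\|\le\theta x_k+CB_t$. Projection onto $\Theta$ does not increase the error. So on $\mathcal A_{\mathcal I_k}$, (9) and (A4) give
$$x_{k+1}\le\theta x_k+\sigma_k\varepsilon_n,\qquad\varepsilon_n=Cn^{-\delta/2}\log^6n .$$
For large $n$ we have $\theta+\varepsilon_n\le\theta_1$, and induction gives
$$x_k\le R\theta_1^k+\varepsilon_n/(1-\theta)\le\sigma_k.$$
The total failure probability is $O(L\log^{-3}n)+o(1)=o(1)$. Finally, $R\theta_1^L=o(n^{-1})$. ∎

### A.4 Two deterministic lemmas

The first is a polarization identity.

**Lemma 3.** *If $G$ is a symmetric $k$-linear map, $0\le k\le m$, and $\bar u_J=|J|^{-1}\sum_{j\in J}u_j$, then*
$$\sum_Jc_JG[\bar u_J,\dots,\bar u_J]=\binom mk^{-1}\sum_{j_1<\dots<j_k}G[u_{j_1},\dots,u_{j_k}].$$
*In particular, $\sum_Jc_J=1$.*

*Proof.* We have
$$|J|^mG[\bar u_J,\dots,\bar u_J]=\sum_{(j_1,\dots,j_m)\in J^m}G[u_{j_1},\dots,u_{j_k}].$$
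Multiply by $(-1)^{m-|J|}$ and sum over $J$. By inclusion–exclusion, only the permutations of $(1,\dots,m)$ remain. Each $k$-element set occurs $k!(m-k)!$ times. ∎

The second shows that thresholding barely expands errors around a well-separated sparse vector.

**Lemma 4.** *Let $\lambda>0$ and $0<\vartheta\le1/4$. Let $b$ be supported on $S$ with $\min_{j\in S}|b_j|\ge a_0\lambda/\vartheta$. Let $z$ be supported on $S^c$ with $|z|_\infty\le\vartheta\lambda$. Then, for every $v$,*
$$\|T_\lambda(b+z+v)-b\|\le\|v\|/(1-\vartheta).$$
*If $|v|_\infty\le\lambda/2$, then $T_\lambda(b+z+v)$ has the same signs as $b$.*

*Proof.* For $j\notin S$, the output is zero unless $|z_j+v_j|>\lambda$. In that case $|z_j|\le\vartheta|z_j+v_j|$, so $|z_j+v_j|\le|v_j|/(1-\vartheta)$.

For $j\in S$, the error equals $|v_j|$ unless $|b_j+v_j|\le a_0\lambda$. In that case $|v_j|\ge(1-\vartheta)|b_j|$. The output lies between $0$ and $b_j+v_j$, so the error is at most $\max(|b_j|,|v_j|)\le|v_j|/(1-\vartheta)$.

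If $|v|_\infty\le\lambda/2$, the inputs outside $S$ have magnitude below $\lambda$. The inputs in $S$ have magnitude above $a_0\lambda$ and the sign of $b_j$. ∎

### A.5 The recursion

Put $\Delta=n^{-\delta/2}\log^7n$. Since $(m+1)\delta>1$, we have $\Delta^{m+1}=o(n^{-1/2})$.

From now on we condition on the pilot. By Lemma 2 and the independence of the batches, it suffices to treat an arbitrary deterministic sequence $\tilde\beta\in\Theta$ with $\|\tilde\beta-\beta^*\|\le C\Delta/\log n$. Let $\tilde H=EH_{\mathcal I}$ and $\Phi=\mathrm{Id}-\alpha\tilde H$, so that $\|\Phi\|\le\theta$.

Write $W\in\mathcal C(x_1,x_2)$ if $W=V+D$ with $\|V\|_*\le Cx_1$ and $\|D\|=O_p(x_2)$. Here $V$ and $D$ must depend only on the clusters used to compute $W$ and on their latent variables. The constants in the bounds on $\|\cdot\|_*$ will not depend on $C_0$.

**Lemma 5.** *Suppose that either (a) $\pi=1/2$ and (A5) holds, or (b) $p=s$ and $\lambda=0$. Let $b$ be an estimate of level $\ell\in\{1,\dots,m\}$ with anchor $\mathcal I$, and put $\omega=n/|\mathcal I|$. Then*
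$$b-\beta^*\in\mathcal C\big(\omega,\ \Delta^{\ell+1}+B_t+\sqrt{\omega/n}\big),$$
*and the part $V$ is supported on $S$. In case (a) with $\ell=m$, we also have $P\{\operatorname{sgn}(b)=\operatorname{sgn}(\beta^*)\}\to1$.*

*Proof.* We use induction on $\ell$. Every anchor has $\omega\le C\log n$. The errors $u_j=b_j-\beta^*$ at level $\ell-1$ are independent, and
$$u_j\in\mathcal C\big(\log n,\ \Delta^\ell+B_t+\sqrt{\log n/n}\big),\qquad\|u_j\|=o_p(\Delta).\tag{10}$$
For $\ell=1$ this holds with $V=0$. For $\ell>1$ it follows from the induction hypothesis, (7) and (A4).

*Step 1: the jackknifed score.* By (A2), (A3) and Hölder's inequality, Taylor expansion gives
$$\Big\|\bar Q(\beta^*+u)-\bar Q(\beta^*)+\sum_{k=1}^mG_k[u,\dots,u]\Big\|\le C\|u\|^{m+1}.$$
The $G_k$ are deterministic symmetric multilinear maps with $\|G_k\|\le C$ and $\|G_1-\tilde H\|\le C\Delta$. By Lemma 3,
$$y=-\tilde H(\bar b-\beta^*)+z,\qquad z=Q_{\mathcal I}(\beta^*)+z',$$
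where $z'$ is a fixed linear combination of terms of four kinds.

- The terms $(G_1-\tilde H)u_j$.
- The terms $G_k[u_{j_1},\dots,u_{j_k}]$ with $k\ge2$ and distinct indices. With probability tending to one, such a term equals $Gu_{j_1}$, where $G=G_k[\,\cdot\,,u_{j_2},\dots,u_{j_k}]\,1\{\max_{i\ge2}\|u_{j_i}\|\le\Delta\}$. This matrix is independent of the clusters used for $u_{j_1}$, and $\|G\|\le C\Delta$.
- Taylor remainders, of norm $O_p(\Delta^{m+1})$.
- The increments $(Q_{\mathcal I}-\bar Q)(\bar b_J)-(Q_{\mathcal I}-\bar Q)(\beta^*)$. Apply Lemma 1 conditionally on $b_1,\dots,b_m$, on the event $\|\bar b_J-\beta^*\|\le\Delta$. It shows that these belong to $\mathcal C(\omega\Delta,\Delta\sqrt{\omega/n})$.

Applying (10) to the first two kinds, we obtain
$$z'\in\mathcal C\big(\Delta\log n,\ \Delta^{\ell+1}+\Delta B_t+\Delta\sqrt{\log n/n}\big).\tag{11}$$
Now apply Lemma 1 and (6) to $Q_{\mathcal I}(\beta^*)$. This gives $z=V+D$ with
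$$\|V\|_*\le C\omega,\qquad\|D\|\le CB_t+O_p\big(\Delta^{\ell+1}+\Delta B_t+\sqrt{\omega/n}\big).\tag{12}$$

*Step 2: a comparison sequence.* The argument of $T_\lambda$ in (4) equals
$$\beta^*+\Phi(\beta^k-\beta^*)+\alpha(z+\zeta_k),\qquad\zeta_k=(\tilde H-H_{\mathcal I_k})(\beta^k-\bar b).\tag{13}$$
Apply Lemma 1 conditionally on the earlier batches. On $\mathcal A_{\mathcal I_k}$ we have $\zeta_k1\{\|\beta^k-\bar b\|\le\Delta\}=V_k+D_k$, with $E\|D_k\|^2\le C\Delta^2\log^3n/n$. The same lemma and a sum over $k<L$ give
$$\|V_k\|_*\le C\Delta\log^3n,\qquad\max_{k<L}\|D_k\|=o_p(n^{-1/2}).\tag{14}$$

Set $F_0=0$. Let $F_{k+1}$ and $F'_{k+1}$ be the parts of $\Phi F_k+\alpha(V+V_k)$ supported on $S$ and on $S^c$. Since $\|\Phi\|\le\theta<1$, both have $\|\cdot\|_*$ norm at most $C\omega$, uniformly in $k$. By (7),
$$\max_{k\le L}\|F_k\|=O_p(L\omega n^{-\delta/2})=o_p(\Delta).\tag{15}$$

Fix $\vartheta\le1/4$ with $\theta_2:=\theta/(1-\vartheta)<1$. In case (a), $\omega$ is bounded. By (7) and (A5), with probability tending to one,
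$$\max_{1\le k\le L}(|F_k|_\infty\vee|F_k'|_\infty)\le C(\nu+n^{-1/2})\le\vartheta\lambda .$$
For $C_0$ large, $\beta^*+F_k$ then has the signs of $\beta^*$, and the pair $(\beta^*+F_k,F'_k)$ satisfies the assumptions of Lemma 4. In case (b), $F'_k=0$ and $T_0$ is the identity, so the norm inequality of Lemma 4 is trivial.

*Step 3: contraction.* Work on the events above, and put $\rho_k=\beta^k-\beta^*-F_k$. If $\|\beta^k-\bar b\|\le\Delta$, then (13) equals $(\beta^*+F_{k+1})+F'_{k+1}+v_k$, where
$$v_k=\Phi\rho_k+\alpha(D+D_k).$$
Lemma 4 gives $\|\rho_{k+1}\|\le\theta_2\|\rho_k\|+C(\|D\|+\|D_k\|)$. So, as long as $\beta^0,\dots,\beta^k$ are within $\Delta$ of $\bar b$,
$$\|\rho_{k+1}\|\le\theta_2^{k+1}\|\bar b-\beta^*\|+C\big(\|D\|+\max_j\|D_j\|\big).\tag{16}$$
By (10), (12) and (14), the right side is $o_p(\Delta)$ uniformly in $k$. Moreover,
$$\|\beta^{k+1}-\bar b\|\le\|F_{k+1}\|+\|\rho_{k+1}\|+\|\bar b-\beta^*\|.$$
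By (15) and induction on $k$, all iterates stay within $\Delta$ of $\bar b$ on one event of probability tending to one. On that event, (16) holds for all $k<L$.

Since $\theta_2^L=o(n^{-1})$, the decomposition $b-\beta^*=F_L+\rho_L$ proves the first claim. In case (a) with $\ell=m$, (12), (14) and (16) give
$$\|v_{L-1}\|\le CB_t+O_p(\Delta B_t+n^{-1/2})=CB_t+o_p(\lambda).$$
For $C_0$ large, this is at most $\lambda/2$ with probability tending to one. The sign statement of Lemma 4 completes the proof. ∎

### A.6 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Proof of Theorem 1.* Apply Lemma 5(a) at level $m$, where $\omega\le2$. The rate follows from (7) and $\Delta^{m+1}=o(n^{-1/2})$. ∎

*Proof of Corollary 1.* Since $r_n\to0$, the number $t(\log p/n)$ exists for large $n$. By (2) and (5), $\nu+B_t\le(1+\bar\kappa)r_n$. Conditions (A4) and (A5) follow. The sufficient condition in terms of $N$ follows from $r_n^2\le\log p/N$. ∎

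*Proof of Theorem 2.* On the event $\hat S=S$, the refit coincides with Algorithm 1 run on the fixed set $S$. Conditions (A1)–(A3) and (1) pass to this submodel. We may therefore assume $p=s$, so that $\Lambda=O(\log n)$.

In case (i), (2) shows that $\sqrt{sh_t/n}$, $s/(nt)$ and $B_t$ are all at most $r(s/n)$. In case (ii),
$$B_t\le tE(1/K)=\frac1{\sqrt n\log n},\qquad\frac{sh_t}n\le\frac sN,\qquad\frac s{(nt)^2}=\frac{sn\log^2n}{N^2}\le\frac{s\log^2n}N .$$
In both cases $s\nu^2+B_t^2=O(n^{-\delta}\log^Cn)$. So (A4) holds after a slight decrease of $\delta$. Lemma 5(b) at level $m$, together with (7), gives the rate $n^{-1/2}+\sqrt{sh_t/n}+B_t$. This proves both rate statements.

For normality, let $\mathcal I$ be the anchor at level $m$. Since $T_0$ is the identity, iterating (13) gives
$$\hat\beta^{\rm re}-\beta^*=\tilde H^{-1}(\mathrm{Id}-\Phi^L)z+\Phi^L(\bar b-\beta^*)+\alpha\sum_{k<L}\Phi^{L-1-k}\zeta_k .$$
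Let $a$ be a deterministic vector of bounded norm. The terms containing $\Phi^L$ are $o_p(n^{-1/2})$, because $\|z\|=O_p(1)$ by (7) and (12). With probability tending to one, $\zeta_k=V_k+D_k$ for all $k$. So (11), (14) and $h_t\le1$ give
$$a^T(\hat\beta^{\rm re}-\beta^*)=a^T\tilde H^{-1}Q_{\mathcal I}(\beta^*)+o_p(n^{-1/2}).$$

We have $\|\tilde H-H\|\le C(\Delta+B_t)$, and both matrices have bounded inverses. Consider the i.i.d. differences
$$a^T\tilde H^{-1}w_i\sum_jq_{ij}X_{ij}\psi(X_{ij}^T\tilde\beta)\epsilon_{ij}-a^TH^{-1}\eta_i(\beta^*),\qquad i\in\mathcal I.$$
Their mean is $O(B_t)=o(n^{-1/2})$, by (1) and (6). Their second moment is $O(\Delta^2+B_t)=o(1)$, by (A2) and the Lipschitz property of $\psi$. Hence
$$a^T(\hat\beta^{\rm re}-\beta^*)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}a^TH^{-1}\eta_i(\beta^*)+o_p(n^{-1/2}).$$
The summands are centered, with variance $a^T\Sigma a$ and bounded fourth moment. Also $|\mathcal I|/n\to1$. Lyapunov's theorem and the Cramér–Wold device finish the proof; a zero limiting variance is handled by Chebyshev's inequality. ∎

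### A.7 Proof of Theorem 3

We use two standard bounds (Tsybakov, 2009, Chapter 2). By Fano's inequality, a test among $P_1,\dots,P_k$ has average success probability at most $\{\max_j\mathrm{KL}(P_j,P_0)+\log2\}/\log k$, for any $P_0$. By the Bretagnolle–Huber inequality, a test between two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}$.

Given $(M,K)$, divide the cluster into consecutive groups of $\lfloor M/K\rfloor$ measurements, the last possibly shorter. There are at most $2K$ groups. All measurements in a group are identical. Different groups have independent standard normal covariates $X$ and noise $Z$, independent of the latent variables. The systematic sample of Section 3 meets distinct groups, so (A1) holds. Write $\mu_\beta=\mu(X^T\beta)$.

*First construction.* For $x>0$, let $f$ attain $r=r(x)$. Fix $\beta^0$. For $\|\beta-\beta^0\|\le r$, take $U=(M,K)$ and
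$$Y=\mu_{\beta^0}+\frac{f(K)}r(\mu_\beta-\mu_{\beta^0})+Z .$$
Since $Ef(K)=r$, model (1) holds with $\beta^*=\beta$. Since $|f/r-1|\le1/r$,
$$|\epsilon|\le c_\mu|X^T(\beta-\beta^0)|/r+|Z|.$$
So (A2) holds with $\gamma=1$ and $\kappa_i=1+c_\mu$. The laws $P_\beta$ of the whole sample satisfy
$$\mathrm{KL}(P_\beta,P_{\beta'})\le nE\Big\{2K\frac{f(K)^2}{r^2}\Big\}\frac{c_\mu^2\|\beta-\beta'\|^2}2\le\frac{nxc_\mu^2\|\beta-\beta'\|^2}{r^2}.\tag{17}$$
Put $c_2=1/\{2(1+c_\mu)\}$.

For (i), take $x=\log p/n$ and $\beta^0=d(e_1+\dots+e_{s-1})$. Consider the alternatives $\beta^0+de_j$ for $s\le j\le p$. If $d\le c_2r$, they lie in $\mathcal P(d)$ and have distinct supports. By (17), their divergences from $P_{\beta^0}$ are at most $(\log p)/4$. Fano's inequality bounds the average success probability by $\{(\log p)/4+\log2\}/\log(p/2)\le1/2$. This proves (i).

For the term $r(s/n)$ in (iii), take $x=s/n$ and $\beta^0=d(e_1+\dots+e_s)$. Consider the vertices $\beta^0+c_2r\sigma/\sqrt s$, with $\sigma\in\{0,1\}^s\times\{0\}^{p-s}$, under the uniform prior. By (17), neighboring vertices have divergence at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. So any rule misclassifies each of the first $s$ coordinates of $\sigma$ with probability at least $1/4$, as in Assouad's lemma.

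Project $\hat b$ onto the convex hull of the vertices, which cannot increase its error. Its squared error is then at most $c_2^2r^2$ and has mean at least $c_2^2r^2/16$. It is therefore at least $c_2^2r^2/32$ with probability at least $1/32$.

*Second construction.* Let $\varepsilon=\|\beta-\beta'\|\in(0,1/2]$. Take $U=(M,K,\xi)$, where $\xi\in\{-1,1\}$ is independent of $(M,K)$, and let
$$Y=\frac{\mu_\beta+\mu_{\beta'}}2+\xi\,\frac{\mu_\beta-\mu_{\beta'}}{2\varepsilon}+Z .$$
Model (1) holds with $\beta^*=\beta$ if $E\xi=\varepsilon$, and with $\beta^*=\beta'$ if $E\xi=-\varepsilon$. In both cases the residual has magnitude at most $c_\mu|X^T(\beta-\beta')|/\varepsilon+|Z|$, so (A2) holds as before. Only the law of $\xi$ differs between the two hypotheses. Their divergence is therefore at most
$$n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4n\varepsilon^2 .$$

For (ii), take $\beta=d(e_1+\dots+e_s)$ and $\beta'=\beta-de_s+de_{s+1}$. Then $\varepsilon=\sqrt2\,d\le1/2$, and the Bretagnolle–Huber inequality gives the claim.

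Finally, take the same $\beta$ and $\beta'=\beta+n^{-1/2}e_1$. The same inequality shows that, under one of the two laws, $\|\hat b-\beta^*\|\ge n^{-1/2}/2$ with probability at least $e^{-4}/4$. Both estimation bounds use the support $\{1,\dots,s\}$, and the larger of them gives (iii). ∎
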